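# A Sign Condition That Decouples the Dither Amplitude from the Barrier Weight in Safe Extremum Seeking Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, McNamee, and Nili Ahmadabadi proved that extremum seeking with a logarithmic barrier of weight $\mu$ is safe at high frequency when the dither amplitude lies below a threshold that depends on $\mu$ and on the cost. We remove both dependences for the same controller. We assume a static map, a safe set with compact $C^1$ boundary, and a sign condition on the dither, which holds for sinusoids of equal amplitude. The cost and the constraint need only be continuous, and the measured cost may carry any bounded disturbance. Every trajectory whose initial dither loop is safe then stays strictly safe above an explicit frequency. For a regular $C^1$ constraint and a cost that is positive on the boundary, this frequency is optimal up to a constant factor at small amplitudes. If the sign condition is strictly violated, every such constraint admits a quadratic cost whose amplitude threshold has exact order $\mu$ as $\mu\to0$. With circular or nearly spherical dithers, safety extends to sets with corners that satisfy an exterior ball condition, and in the plane it holds for almost every amplitude. For these dithers and bounded smooth programs with a constraint qualification, we also prove practical convergence in time average to the KKT set, at a frequency that stays fixed as $\mu\to0$.

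## I. Introduction

Extremum Seeking Control (ESC) minimizes an unknown cost by adding a periodic dither to the input and demodulating the measured response [2]. When the input must also satisfy an unknown constraint, the dither plays two opposing roles. A large amplitude lifts the gradient information above the measurement noise, but it also carries the input toward the unsafe set. It is therefore important to know how large the amplitude may be.

Many designs for unknown constraints tolerate a small violation. This is true of the safety filters in [3], their extension to several constraints [4], and the modified barrier method of [5]. Projection gives strict feasibility when the constraint set is known [6]. Barrier functions and navigation potentials have been combined with parameter estimation [7], sampled-data optimization [8], and source seeking among convex obstacles [9]. In zeroth-order optimization, the barrier method of [10] keeps its samples feasible by using known derivative bounds and shortening its steps near the boundary.

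The closest work is that of Wang, McNamee, and Nili Ahmadabadi [1], who apply the classical ESC loop to a cost augmented with a Logarithmic Barrier Function (LBF). Their Theorem 1 assumes a quadratic cost and a regular $C^2$ constraint. It gives strict safety once the barrier weight $\mu$, the amplitude $a<a^*(\mu)$, and the frequency $\omega>\omega^*(\mu,a)$ have been chosen in that order. Accuracy requires a small $\mu$, so this order forces a small dither. Their proof passes through the average system, which can indeed reach the boundary when $a$ exceeds a multiple of $\mu$ (Section VI-A).

We show that the actual system can be safe when its average is not. Under a sign condition, the input approaches the boundary only at phases where a large measurement moves the estimate inward, so the barrier acts as a reflecting wall. Our safety proof examines a single dither period and uses no averaging. It gives an amplitude threshold independent of $\mu$ and of the cost, together with an explicit frequency threshold, and we prove converse results for both.

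Three ideas come from elsewhere. The sign condition, and the use of a monotone function to bound the total reflection, are modeled on the theory of oblique reflection [11]. The use of a Moreau envelope as a Lyapunov function follows Davis and Drusvyatskiy [12]. Circular and spherical dithers have been used in ESC to smooth the cost, as reviewed in [13].

## II. Problem Statement

The task is to minimize $J$ over the safe set $\mathcal S=\{\theta\in\mathbb R^n : h(\theta)>0\}$. A *dither* is an $L$-Lipschitz, $T$-periodic signal $s:\mathbb R\to\mathbb R^n$ with zero mean and nonsingular covariance $\Sigma=\frac1T\int_0^T ss^\top d\tau$. Put
$$q=\Sigma^{-1}s,\qquad R=\max_\tau|s(\tau)|,\qquad Q=\max_\tau|q(\tau)|.$$
For positive $k,a,\omega,\mu$, the closed loop is
$$\dot{\hat\theta}=-\frac ka\,y\,q(\omega t),\qquad \theta=\hat\theta+as(\omega t),\qquad y=J(\theta)-\mu\log h(\theta)+w(t). \tag{1}$$
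The controller of [1] is the case $w=0$ and $s_i(\tau)=r_i\sin(\omega_i'\tau)$, with distinct positive rational rates $\omega_i'$.

**Assumption 1 (Standing).** The functions $J$ and $h$ are continuous, $\partial\mathcal S$ is nonempty and compact, and $w$ is measurable with $|w|\le\bar w$.

Let $d(x)=\operatorname{dist}(x,\mathcal S^c)-\operatorname{dist}(x,\mathcal S)$ be the signed distance. The *dither loop* at $x$ is the curve $x+as(\cdot)$, and its clearance is
$$\phi(x)=\min_\tau d(x+as(\tau)).$$
Both $d$ and $\phi$ are 1-Lipschitz.

Solutions of (1) are maximal Carathéodory solutions with $\theta\in\mathcal S$. They need not be unique. A solution is *strictly safe* if $\inf_t d(\theta(t))>0$, and it *collides* if $d(\theta(t))\to0$ in finite time. A strictly safe solution exists for all $t\ge t_0$ unless it escapes to infinity, which cannot happen when $\mathcal S$ is bounded.

The cost and the barrier enter our safety conditions only through their size on the collar $\mathcal C=\{x\in\overline{\mathcal S}: d(x)\le2aR\}$. For $\eta>0$, and with $\log^+=\max\{\log,0\}$, define
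$$M_\eta=\bar w+\max_{\mathcal C}|J|+\mu\max_{\mathcal C}\log^+h+\mu\max_{\mathcal C\cap\{d\ge\eta\}}\log^+\frac1h. \tag{2}$$

The relevant property of the dither is the sign of
$$\chi=\max\{\nu\cdot q(\tau):\ |\nu|=1,\ \tau\text{ minimizes }\nu\cdot s\}.$$
If $\Sigma$ is a multiple of the identity, then $\chi<0$, because $\min\nu\cdot s<0$. This covers $n=1$ and all sinusoidal dithers with equal $r_i$. Whenever $\chi<0$, compactness gives $\gamma\in(0,1]$ such that, for all unit $\nu$,
$$\nu\cdot s(\tau)\le\min\nu\cdot s+\gamma R\quad\Longrightarrow\quad\nu\cdot q(\tau)\le-\gamma Q. \tag{3}$$

**Assumption 2 (Smooth Boundary).** Near each boundary point, $\mathcal S$ is the strict epigraph of a $C^1$ function in suitable orthonormal coordinates.

Assumption 2 holds if $h$ is *regular*, meaning that $h\in C^1$ and $\nabla h\ne0$ on $\partial\mathcal S$. Let $\nu_z$ be the inward unit normal at $z\in\partial\mathcal S$. Almost everywhere, $\nabla d$ equals the normal at a nearest boundary point, and this normal is uniformly continuous on $\partial\mathcal S$. Hence for each $\delta>0$ there is a radius $\ell(\delta)>0$ such that
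$$x\mapsto d(x)-\nu_z\cdot x\ \text{ is $\delta$-Lipschitz on } B(z,\ell(\delta)),\quad\text{for all }z\in\partial\mathcal S. \tag{4}$$

**Theorem 1 (Safety for Every Barrier Weight).** *Let Assumptions 1 and 2 hold and let $\chi<0$. For any $\mu,k>0$, suppose that*
$$a\le\frac{\ell(\gamma/4)}{3R},\qquad\omega\ge\frac{10\,QT}{\gamma^2R}\,\frac{kM_\eta}{a^2},\qquad\text{where }\eta=\frac{\gamma aR}4. \tag{5}$$
*Then every solution of (1) with $\phi(\hat\theta(t_0))>0$ is strictly safe.*

Thus, when $\chi<0$, the threshold in [1, Th. 1] for a compact initial set $\Theta_0\subset\mathcal S$ can be taken to be
$$a^*=R^{-1}\min\Big\{\tfrac13\ell(\gamma/4),\ \min_{\Theta_0}d\Big\}.$$
This involves neither $\mu$ nor $J$. Since $M_\eta$ is nondecreasing in $\mu$, a pair $(a,\omega)$ that satisfies (5) for one weight does so for all smaller weights. The proof is in Section III-B.

With a dither of suitable shape, the boundary need not be smooth and the amplitude need not be small.

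**Assumption 3 (Exterior Balls).** There is $\varrho>0$ such that each point of $\partial\mathcal S$ lies in a closed ball of radius $\varrho$ disjoint from $\mathcal S$.

**Definition 1.** A dither is *$\kappa$-round* if $R=1$, $\Sigma$ is a multiple of the identity, and $\max_\tau u\cdot s(\tau)\ge1-\kappa$ for every unit vector $u$. An amplitude $a$ is *noncritical* if, for each $x$ with $d(x)=a$, some vector $u$ satisfies $u\cdot(x-z)>0$ for all boundary points $z$ nearest to $x$.

The planar dither $(\cos\tau,\sin\tau)$ is $0$-round, with $Q=2$. In any dimension, take a sufficiently dense finite set of unit vectors $u_j$ that is invariant under signed permutations of the coordinates, and let $s=u_j\sin\tau$ on the $j$th interval of length $2\pi$. This dither is $\kappa$-round with $Q=2n$, although its period grows rapidly with $n$.

If $\mathcal S$ is convex, every $a<\sup d$ is noncritical. For $n\in\{2,3\}$, the critical values of the distance to any nonempty closed set have zero $(n-1)/2$-dimensional Hausdorff measure [14], [15, Th. 5.3]. In these dimensions almost every amplitude is therefore noncritical.

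**Theorem 2 (Corners and Large Amplitudes).** *Let Assumptions 1 and 3 hold and let $a$ be noncritical. There are $\eta,\kappa,K>0$, depending only on $\mathcal S$ and $a$, with the following property. For every $\kappa$-round dither, all $\mu,k>0$, and all $\omega\ge10KQTkM_\eta/(a\eta)$, every solution with $d(\hat\theta(t_0))>a$ is strictly safe.*

The proof is in Section III-C. The next result, proved in Section IV, shows how far Theorem 1 can be pushed.

**Theorem 3 (Sharpness).** *Let Assumption 1 hold with $w=0$, and let $h$ be regular.*

*(a) Suppose that $\chi<0$ and that $J>0$ on $\partial\mathcal S$, and let $\eta$ be as in (5). There are $c,a_1>0$, independent of $\mu$ and $k$, such that whenever $a\le a_1$ and $\omega\le c\,kM_\eta/a^2$, some solution with $\phi(\hat\theta(t_0))>0$ collides.*

*(b) Suppose that $\chi>0$. There are a strongly convex quadratic $J$ with minimizer in $\mathcal S$, a compact set $\Theta_0\subset\mathcal S$, and constants $c,C,a_1>0$ such that, for $a\le a_1$, we have $\phi>0$ on $\Theta_0$ and:*

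- *if $a\le c\mu$, all solutions starting in $\Theta_0$ are strictly safe for every sufficiently large $\omega$;*
- *if $a\ge C\mu$, then for every sufficiently large $\omega$ some solution starting in $\Theta_0$ collides.*

*In both parts, the initial time is chosen along with the colliding solution.*

Finally, the controller still optimizes when $\mu$ is much smaller than $a$. The convergence theorem of [1] is local and concerns an interior minimizer. Ours allows nonconvex costs and several active constraints.

**Assumption 4 (Smooth Program).** The set $\mathcal S$ is nonempty and bounded, $w=0$, and $h=\min_jh_j$ for finitely many functions $h_j$, with $J,h_j\in C^2(\mathbb R^n)$. At each $z\in\partial\mathcal S$, some $u$ satisfies $\nabla h_j(z)\cdot u>0$ for all $j$ with $h_j(z)=0$.

Let $\mathcal E$ be the Karush–Kuhn–Tucker (KKT) set. It consists of the points of $\overline{\mathcal S}$ at which $\nabla J$ is a nonnegative combination of the active gradients $\nabla h_j$.

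**Theorem 4 (Practical Convergence, Uniformly as $\mu\to0$).** *Let Assumption 4 hold and fix $k,\zeta>0$. There is $\lambda>0$ such that, for each $a\le\lambda^2$ and each $(\lambda^2/4)$-round dither with $Q\le2n$, there are $\mu^*,\omega^*>0$ with the following property. For all $\mu\in(0,\mu^*]$ and $\omega\ge\omega^*$, every solution with $d(\hat\theta(t_0))>a$ is strictly safe and satisfies*
$$\limsup_{t\to\infty}\frac1t\,\big|\{t'\in[t_0,t_0+t]:\operatorname{dist}(\theta(t'),\mathcal E)\ge\zeta\}\big|\le\zeta.$$
*If every KKT point is a global minimizer, as in a convex program, then also $\limsup_{t\to\infty}J(\theta(t))\le\min_{\overline{\mathcal S}}J+\zeta$.*

The proof is in Section V.

## III. Practical Safety Analysis

This section proves Theorems 1 and 2 in three steps: 1) reduce safety to two geometric conditions; 2) verify them near a smooth boundary; and 3) verify them for round dithers at corners.

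We use the phase $\tau=\omega t$ as time, and write $x=\hat\theta$ and $\varepsilon=k/(a\omega)$. Then (1) becomes
$$x'=-\varepsilon\,y\,q(\tau),\qquad\theta=x+as(\tau). \tag{6}$$
Let $D^+f(x;u)=\limsup_{t\downarrow0}(f(x+tu)-f(x))/t$. For Lipschitz $f$ and absolutely continuous $x$, we have $(f\circ x)'=D^+f(x;x')$ almost everywhere.

By (2), with $M=M_\eta$,
$$y\ge-M\ \text{ if }\theta\in\mathcal C,\qquad y\le M\ \text{ if }\theta\in\mathcal C\text{ and }d(\theta)\ge\eta. \tag{7}$$

### A. Reflection over One Dither Period

**Lemma 1.** *Let $U\subset\mathbb R^n$, let $V$ be 1-Lipschitz, and let $v\in\mathbb R$, $\gamma_0>0$, and $0<\eta\le2aR$. Suppose that the following hold for all $x\in U$.*

*(P1) If $V(x)\le v$ and $\theta=x+as(\tau)$ satisfies $0<d(\theta)\le\eta$, then both $D^+V(x;-q(\tau))$ and $D^+(-d)(\theta;-q(\tau))$ are at most $-\gamma_0Q$.*

*(P2) If $V(x)=v$, then $\phi(x)\le-\eta$.*

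*Suppose also that*
$$\varepsilon MQT(1+1/\gamma_0)<\eta. \tag{8}$$
*If a solution of (6) has $V(x(\tau_0))\le v-\eta$, then, for as long as $x$ stays in $U$, we have $V(x)<v$ and $d(\theta)$ is bounded away from zero.*

*Proof.* Suppose that $\tau_2$ is the first phase at which $V(x)=v$, and put $x_2=x(\tau_2)$. Let $\tau_1$ be the smallest phase in $[\max\{\tau_0,\tau_2-T\},\tau_2]$ for which the path of $x$ over $[\tau_1,\tau_2]$ has length at most $\eta$. On this interval (P2) gives
$$d(\theta)\le\phi(x_2)+\eta+2aR\le2aR,$$
so (7) applies.

Let $l_1$ be the length traveled at phases where $y\le M$, and $l_2$ the length traveled where $y>M$. By (7), $l_1\le\varepsilon MQT$. Where $y>M$, we have $y>0$ and $d(\theta)<\eta$, so (P1) gives
$$(V\circ x)'\le-\gamma_0\varepsilon yQ\le-\gamma_0|x'|.$$
Therefore
$$0\le V(x_2)-V(x(\tau_1))\le l_1-\gamma_0l_2.$$
With (8), this gives $l_1+l_2<\eta$. The minimality of $\tau_1$ then forces $\tau_1=\max\{\tau_0,\tau_2-T\}$.

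If $\tau_1=\tau_0$, then $V(x(\tau_0))>v-\eta$, contrary to hypothesis. Otherwise $[\tau_1,\tau_2]$ is a full period, so it contains a phase at which the minimum defining $\phi(x_2)$ is attained. At that phase $d(\theta)<\phi(x_2)+\eta\le0$, which is impossible for a solution. Hence $V(x)<v$ throughout.

It remains to show that $\theta$ cannot approach the boundary. Put
$$\Lambda=\frac{aL}{\varepsilon\gamma_0Q},\qquad h_*=e^{-(\Lambda+M)/\mu}.$$
Since $h$ vanishes on the compact set $\partial\mathcal S$, there is $\underline d\in(0,\eta]$ such that $h\le h_*$ on $\{0<d<\underline d\}$. There $y\ge\Lambda$, and (P1) gives
$$(d\circ\theta)'\ge\varepsilon y\gamma_0Q-aL\ge0.$$
Thus $d(\theta)\ge\min\{\underline d,d(\theta(\tau_0))\}$. ∎

The proof does not use the relation $q=\Sigma^{-1}s$. This will let us apply it in reversed time.

### B. Safety Enforcement at a Smooth Boundary

Take $U=\mathbb R^n$, $V=-\phi$, $v=\eta=\gamma aR/4$, and $\gamma_0=3\gamma/4$. Condition (P2) and the initial condition of Lemma 1 hold by definition.

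For (P1), suppose that $\phi(x)\ge-\eta$ and $0<d(\theta)\le\eta$. Let $z$ be a boundary point nearest to $\theta$, and put $\nu=\nu_z$. The loop lies within $2aR+\eta<\ell(\gamma/4)$ of $z$. By (4), every phase $\sigma$ satisfies
$$-\eta\le d(x+as(\sigma))\le\eta+a\,\nu\cdot(s(\sigma)-s(\tau))+\tfrac12\gamma aR.$$
Minimizing over $\sigma$ gives
$$\nu\cdot s(\tau)\le\min\nu\cdot s+\gamma R. \tag{9}$$
Hence $\nu\cdot q(\tau)\le-\gamma Q$ by (3). Using (4) again, for all small $t>0$ and every point $p$ of the loop,
$$d(p-tq(\tau))\ge d(p)+\tfrac34\gamma Qt.$$
Minimizing over $p$ gives the first inequality of (P1), and taking $p=\theta$ gives the second.

Finally, (5) implies
$$\varepsilon MQT\Big(1+\frac1{\gamma_0}\Big)\le\frac{\gamma^2aR}{10}\cdot\frac7{3\gamma}<\eta.$$
Lemma 1 now proves Theorem 1. ∎

### C. Safety Enforcement at Corners

For $x\in\mathcal S$, let $N(x)$ be the set of vectors $(x-z)/|x-z|$, where $z$ ranges over the nearest boundary points. By Danskin's theorem [16], the one-sided directional derivative of $d$ exists and equals
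$$Dd(x;u)=\min_{\nu\in N(x)}\nu\cdot u.$$
The exterior ball at $z$ is tangent to the ball $B(x,d(x))\subset\mathcal S$. For $\nu\in N(x)$, its center is therefore $o=x-(\varrho+d(x))\nu$. Consequently, for all $p$,
$$d(p)\le|p-o|-\varrho\le d(x)+\nu\cdot(p-x)+\frac{|p-x|^2}{2\varrho}. \tag{10}$$

*a) An error bound.* The set $\{d=a\}$ is compact, $N$ has closed graph, and $a$ is noncritical. Hence there are $K\ge1$ and $\delta_0\in(0,a)$ such that each $x$ with $|d(x)-a|\le\delta_0$ has a unit direction $u$ with $Dd(x;u)>1/K$. It follows that
$$\operatorname{dist}(x,\{d\ge\beta\})\le K(\beta-d(x))\qquad\text{if }a-\delta_0\le d(x)\le\beta\le a+\delta_0. \tag{11}$$
To see this, maximize $d$ over the compact set $\{p:|p-x|\le K(d(p)-d(x)),\ d(p)\le\beta\}$. If the maximum were below $\beta$, a short step along $u$ from a maximizer would stay in the set and increase $d$.

*b) Choice of constants.* Put $\bar a=a\varrho/(a+\varrho)$, and choose
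$$0<\eta\le\min\Big\{\frac{\delta_0}{4K},\frac{\bar a}{16K^2}\Big\},\qquad\kappa=\frac{\eta\varrho}{2a(a+\varrho)}. \tag{12}$$
We may assume that $\{d>a\}$ is nonempty. Then $P=\{d\ge a+2\eta\}$ is nonempty by (11). Take
$$U=\mathbb R^n,\qquad V=\operatorname{dist}(\cdot,P),\qquad v=4K\eta,\qquad\gamma_0=\frac1{8K}.$$
If $d(x)>a$, then (11) gives $V(x)\le2K\eta\le v-\eta$. The frequency bound of Theorem 2 gives (8). Note also that $q=Qs$, and that $V(x)\le v$ implies $d(x)\ge a-v\ge a-\delta_0$.

*c) Condition (P1).* Let $V(x)\le v$ and $0<d(\theta)\le\eta$, and let $p\in P$ be nearest to $x$. Then $|x+as-p|\ge d(p)-d(\theta)\ge a+\eta$. Squaring, and using $|s|\le1$ and $v^2\le a\eta$, we obtain
$$2a\,s\cdot(x-p)\ge2a\eta-v^2\ge a\eta.$$
Thus $x\ne p$, and
$$D^+V(x;-q)\le-Q\,\frac{s\cdot(x-p)}{|x-p|}\le-\frac{Q\eta}{2v}=-\gamma_0Q.$$

Next let $\nu\in N(\theta)$, with corresponding center $o$. Then $|\theta-o|\le\varrho+\eta$, while (10) gives $|x-o|\ge\varrho+a-v$. Expanding $|x-o|^2=|\theta-o-as|^2$ gives
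$$-2a|\theta-o|\,s\cdot\nu\ge(\varrho+a-v)^2-(\varrho+\eta)^2-a^2\ge2a\varrho\Big(1-\frac v{\bar a}-\frac\eta a\Big).$$
Since $\varrho/|\theta-o|\ge1-\eta/\varrho$, we conclude that
$$-s\cdot\nu\ge1-\frac{v+\eta}{\bar a}\ge\frac12. \tag{13}$$
Hence $Dd(\theta;-q)\ge Q/2$, which completes (P1).

*d) Condition (P2).* If $V(x)=v$, then (11) gives $d(x)\le a-2\eta$. Let $o$ be a center associated with $x$, and put $r=|x-o|=\varrho+d(x)$. Since $v\le\varrho$, we have $0\le r-a\le\varrho-2\eta$. Roundness provides a phase with $s\cdot(o-x)\ge(1-\kappa)r$. At that phase,
$$|x+as-o|^2\le(r-a)^2+2ar\kappa\le(\varrho-2\eta)^2+\eta\varrho\le(\varrho-\eta)^2.$$
By (10), $\phi(x)\le-\eta$. Lemma 1 now proves Theorem 2. ∎

**Remark 1 (Noisy constraint measurements).** Lemma 1 uses only (7) and the bound $y\ge\Lambda$ near the boundary. Suppose that the sensor returns $\tilde h$ with
$$|\tilde h-h(\theta)|\le\bar n\le\tfrac14\min_{\mathcal C\cap\{d\ge\eta\}}h.$$
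Set $M=M_\eta+\mu\log2$, and use the clipped barrier $-\mu\log\max\{\tilde h-\bar n,h_*\}$. The three bounds on $y$ still hold, so Theorems 1 and 2 remain true with this $M$. In Theorem 1 with $h$ regular, the tolerated noise level is of order $a$, whatever the value of $\mu$.

## IV. Sharpness Analysis

This section proves Theorem 3 using two lemmas. The first averages the bounded part of the measurement and leaves the singular part untouched. Its proof is in the Appendix.

**Lemma 2.** *Let $J\in C^2$, let a solution of (6) stay in a ball $U$, and let $C_J$ bound $\|\nabla^2J\|$ within distance $aR$ of $U$. Suppose that along this solution*
$$y=J(\theta)+\psi(x)+e+b,$$
*where $\psi$ is a Lipschitz function, $|e(\tau)|\le\bar e$, and $b(\tau)\ge0$. Then there is an absolutely continuous curve $\xi$ with $|\xi-x|\le C_*\varepsilon$ and*
$$\xi'=-\varepsilon\big(a\nabla J(x)+bq+E\big),\qquad|E|\le Q\big(\tfrac12C_Ja^2R^2+\bar e\big)+C_*\varepsilon(1+b). \tag{14}$$
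*The constant $C_*$ depends only on $J,\psi,\bar e,a,U$, and the dither.*

**Lemma 3.** *Let Assumption 2 hold. Let $z\in\partial\mathcal S$ and $\gamma\in(0,1]$, and suppose that $\nu_z\cdot q(\tau_1)\ge\gamma Q$. Choose $\Delta>0$ so that $q$ varies by at most $\gamma Q/4$ on intervals of length $\Delta$. Put $d_1=d(\theta(\tau_1))$. Suppose that $y\ge Y$ whenever $0<d(\theta)\le2d_1$, and that*
$$|\theta(\tau_1)-z|+5d_1/\gamma<\ell(\gamma/4),\qquad\varepsilon Y\gamma Q\ge4\max\{aL,d_1/\Delta\}.$$
*Then the solution collides.*

*Proof.* While $\tau\le\tau_1+\Delta$, $\theta\in B(z,\ell(\gamma/4))$, and $d(\theta)\le2d_1$, property (4) gives
$$(d\circ\theta)'\le aL-\tfrac12\varepsilon y\gamma Q\le-\tfrac14\varepsilon y\gamma Q,\qquad|\theta'|\le\tfrac54\varepsilon yQ.$$
So $d(\theta)$ decreases at rate at least $d_1/\Delta$, and $\theta$ travels a distance at most $5d_1/\gamma$. It therefore stays in the ball and reaches the boundary by the phase $\tau_1+\Delta$. ∎

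Since $h$ is regular, $h/d$ lies between two positive constants on each bounded subset of $\mathcal S$. Also, for small $a$, (4) with $\delta=1/4$ gives
$$\phi(z+2aR\nu_z)\ge aR/4. \tag{15}$$

### A. The Frequency Threshold

Fix $z\in\partial\mathcal S$. The function $\nu_z\cdot q$ has zero mean and is not identically zero. Hence $\nu_z\cdot q(\tau_1)\ge\gamma_1Q$ for some $\tau_1$ and some $\gamma_1\in(0,1]$. Start at phase $\tau_1$ from $x=z+2aR\nu_z$. Then $\phi(x)>0$ by (15), and $d_1\le|\theta(\tau_1)-z|\le3aR$.

Let $Y$ be the infimum of $J-\mu\log h$ on $\{0<d\le6aR\}$. Because $J>0$ on $\partial\mathcal S$, for small $a$ both $Y$ and $M_\eta$ lie between positive constant multiples of $1+\mu\log(1/a)$, uniformly in $\mu$. Thus $\omega\le c\,kM_\eta/a^2$ implies that $\varepsilon Y/a$ is at least a constant multiple of $1/c$. For small $c$ and $a_1$, Lemma 3 applies with $\gamma_1$. This proves part (a). ∎

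### B. The Amplitude Threshold When $\chi>0$

The idea is that a boundary which attracts the loop in forward time reflects it in backward time. We start from a collision and trace the solution back to $\Theta_0$.

*a) An attracting direction.* Let $(\nu_0,\sigma_0)$ attain $\chi$, and put $\nu_t=\nu_0-t\Sigma^{-1}\nu_0$ for small $t>0$. Then $\nu_t\cdot s=\nu_0\cdot s-t\,\nu_0\cdot q$. If $\tau$ minimizes $\nu_t\cdot s$, comparison with $\sigma_0$ gives $\nu_0\cdot q(\tau)\ge\chi$. Hence $\nu_t\cdot q(\tau)>0$ for small $t$. Fix such a $t$ and let $\nu=\nu_t/|\nu_t|$. By compactness, there is $\gamma\in(0,1]$ such that
$$\nu\cdot s(\tau)\le\min\nu\cdot s+\gamma R\quad\Longrightarrow\quad\nu\cdot q(\tau)\ge\gamma Q. \tag{16}$$

*b) The cost and the initial set.* Since $\chi>0$, we have $n\ge2$, so either $\mathcal S$ or $\mathcal S^c$ is bounded. Minimizing $\nu\cdot x$ over $\overline{\mathcal S}$ in the first case, or maximizing it over $\mathcal S^c$ in the second, gives a point $z$ with $\nu_z=\nu$.

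Choose $\theta^*\in\mathcal S$ off the line $z+\mathbb R\nu$, and a vector $f$ with $f\cdot\nu=f\cdot(z-\theta^*)=1$. Let $H$ be $ff^\top$ plus a small positive multiple of the identity, and put
$$J(\theta)=\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*).$$
Then $g_0:=\nu\cdot\nabla J(z)>0$.

Set $c_0=\min\{g_0/(3|\nabla J(z)|),\gamma/2\}$. Choose $\delta\in(0,c_0/2]$ with $\delta R<-\min\nu\cdot s$. Choose $\ell\le\ell(\delta)$ so that $|\nabla J-\nabla J(z)|\le g_0/4$ on $B(z,\ell)$. Define
$$\Theta_0=\{x:|x-z|\le\ell/2,\ d(x)\ge c_0\ell/16\},\qquad\eta=\gamma aR/4.$$
Below, $a_1R$ is taken small relative to $c_0\ell$. In particular, $\phi>0$ on $\Theta_0$.

*c) A colliding state.* By (4), $\phi(z)<0$. By (15), for each $d_1\in(0,\eta)$ there is therefore a point $x_1$ on the segment from $z$ to $z+2aR\nu$ with $\phi(x_1)=d_1$. Let $\tau_1$ attain this minimum. The derivation of (9) applies, so (16) gives $\nu\cdot q(\tau_1)\ge\gamma Q$. For any fixed $\varepsilon$, Lemma 3 shows that the solution through $(\tau_1,x_1)$ collides if $d_1$ is small enough.

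*d) Its past, when $a\ge C\mu$.* Reversing time replaces $(s(\tau),q(\tau))$ by $(s(-\tau),-q(-\tau))$. This turns (16) into (3) for the direction $\nu$. The argument of Section III-B, with this fixed $\nu$, then verifies (P1) and (P2) on $U=B(z,\ell/2)$.

By Lemma 1, for $\omega$ above a threshold independent of $d_1$, the backward solution stays away from the boundary and satisfies $\phi(x)>-\eta$ while it remains in $U$. By (9) and (16), it has $\nu\cdot q\ge\gamma Q$ whenever $d(\theta)\le\eta$.

Apply Lemma 2 with
$$\psi(x)=-\mu\log\max\{d(x),\eta\},\qquad b=\mu\log^+\frac\eta{d(\theta)}.$$
The remainder is
$$e=\mu\log\frac{d(\theta)}{h(\theta)}+\mu\log\frac{\max\{d(x),\eta\}}{\max\{d(\theta),\eta\}}.$$
Since $|d(x)-d(\theta)|\le4\eta/\gamma$, it is bounded by $\mu$ times a constant independent of $a$.

Write the backward velocity of $\xi$ as $\varepsilon u$. Choose $a_1$ small and $C$ large, and then take $\omega$ large. By (14),
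$$|u-a\nabla J(z)-bq|\le\tfrac12ag_0+\tfrac14\gamma Qb.$$
Since $b>0$ only where $\nu\cdot q\ge\gamma Q$, it follows that
$$\nu\cdot u\ge\tfrac12ag_0+\tfrac34\gamma Qb\ge c_0\Big(\tfrac32a|\nabla J(z)|+\tfrac54Qb\Big)\ge c_0|u|.$$
Thus $\nu\cdot\xi$ grows at rate at least $\varepsilon ag_0/2$ in backward time, and the solution reaches the sphere $|x-z|=\ell/4$. Integrating $\nu\cdot u\ge c_0|u|$ and using (4), we find at that moment
$$d(x)\ge(c_0-\delta)|x-z|-4aR-4C_*\varepsilon\ge c_0\ell/16.$$
This point belongs to $\Theta_0$, and the forward solution from it collides.

*e) Safety when $a\le c\mu$.* This step is the argument of [1] with the scales tracked. Put $\hat J=J-\mu\log h$. Within a fixed small neighborhood of $\partial\mathcal S$, consider the shell $Aa\le h(x)\le2Aa$, where $A$ is a large constant. For small $a$, this shell separates $\Theta_0$ from the boundary. Loops centered in the shell or beyond it are bounded away from $\partial\mathcal S$.

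The averaged gradient $\bar g(x)=\frac1{aT}\int_0^T\hat J(x+as)q\,d\tau$ satisfies, on the shell,
$$|\bar g(x)-\nabla\hat J(x)|\le QR\sup_{|p-x|\le aR}|\nabla\hat J(p)-\nabla\hat J(x)|\le O(1)+\frac\mu{h(x)}\big(o(1)+O(1/A)\big),$$
where $o(1)$ refers to $a\to0$. Therefore
$$-\nabla h\cdot\bar g\ge\frac\mu h\big(|\nabla h|^2-o(1)-O(1/A)\big)-O(1).$$
Fix $A$ large, and then $a_1$ and $c$ small. The right side is then positive on the compact shell whenever $a\le\min\{a_1,c\mu\}$.

On the shell, the standard substitution
$$\xi=x+\varepsilon\int_0^\tau\big(\hat J(x+as(\sigma))q(\sigma)-a\bar g(x)\big)d\sigma$$
gives $\xi-x=O(\varepsilon)$ and $\xi'=-\varepsilon(a\bar g(x)+O(\varepsilon))$. For large $\omega$, $h(\xi)$ therefore increases while $x$ is in the shell, so $x$ cannot cross from $h=2Aa$ to $h=Aa$. This completes the proof of Theorem 3. ∎

## V. Stability Analysis

This section proves Theorem 4. We first describe the geometry at points that are not KKT points. We then construct a function that decreases under both the gradient motion and the reflections.

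### A. Characterization of Nonstationary Points

Under Assumption 4, the active gradients are bounded away from zero on $\partial\mathcal S$, and the Hessians are bounded nearby. Hence Assumption 3 holds, and $h/d$ lies between two positive constants on $\mathcal S$.

If $z$ is a boundary point nearest to $x\in\mathcal S$, tangency gives $(x-z)/|x-z|=\nabla h_j(z)/|\nabla h_j(z)|$ for each $j$ active at $z$. This has the following consequence.

**(G)** If $z_0\in\partial\mathcal S$ and $\nabla h_j(z_0)\cdot u>0$ for all active $j$, then $Dd(\cdot\,;u)$ is bounded below by a positive constant on $\mathcal S$ near $z_0$.

By (G) and compactness, the proof of (11) gives $K\ge1$ and $\beta_0>0$ such that the bound in (11) holds for all $0<d(x)\le\beta\le\beta_0$.

Now let $z_0\in\overline{\mathcal S}\setminus\mathcal E$. Farkas' lemma gives a descent direction for $J$ on which all active gradients are nonnegative. Adding a small multiple of the vector in Assumption 4, and normalizing, gives a unit vector $u$ with
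$$\nabla J(z_0)\cdot u<0,\qquad\nabla h_j(z_0)\cdot u>0\ \text{ for all active }j. \tag{17}$$

### B. Convergence Analysis

Throughout, $\lambda$ is sufficiently small. The constants in $O(\cdot)$ depend only on $J$, the $h_j$, and $n$.

*a) Safety and averaging.* Take $\delta_0=a/2$ and $\eta=\lambda^2a$. Since $a\le\lambda^2\le\varrho$, we have $\bar a\ge a/2$. So (12) holds, and the value of $\kappa$ there is at least $\lambda^2/4$.

Put $\psi=0$ and $b=\mu\log^+(\eta/d(\theta))$. The remainder in Lemma 2 is
$$e=\mu\log\frac{d(\theta)}{h(\theta)}-\mu\log\max\{d(\theta),\eta\}.$$
Choose $\mu^*$ so that $|e|\le a^2$ for all $\mu\le\mu^*$. The constant $C_*$ is then independent of $\mu$. Choose $\omega^*$ so that the frequency bound of Theorem 2 holds at $\mu^*$ and $C_*\varepsilon\le a^2$.

For all $\mu\le\mu^*$ and $\omega\ge\omega^*$, Section III-C shows that the solutions are strictly safe. They are therefore defined for all time, and Lemma 2 gives
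$$|\xi-x|\le a^2,\qquad|E|\le O(a^2)+a^2b.$$
Moreover, (13) gives
$$|s+\nu|^2\le20K\lambda^2\qquad\text{whenever }b>0\text{ and }\nu\in N(\theta). \tag{18}$$

*b) The Lyapunov function.* Let $\beta=C_0\lambda^2$, where $C_0\ge1$ is fixed below, and define
$$W(\xi)=\min_{d(p)\ge\beta}\Big\{J(p)+\frac{|\xi-p|^2}{2\lambda}\Big\}.$$
Let $p$ be any minimizer and put $g=(\xi-p)/\lambda$. Holding $p$ fixed in the definition of $W$ shows that $(W\circ\xi)'\le g\cdot\xi'$ almost everywhere.

The error bound gives a point $p_0$ with $d(p_0)\ge\beta$ and $|p_0-\xi|\le2K\beta\le\lambda$. By minimality,
$$J(p)+\frac\lambda2|g|^2\le J(p_0)+\frac{|\xi-p_0|^2}{2\lambda}. \tag{19}$$
If $G$ is a Lipschitz constant of $J$ on $\overline{\mathcal S}$, this yields $|g|^2\le2G(1+|g|)+1$. So $|g|\le C_1$, with $C_1$ independent of $C_0$.

Suppose that $b>0$, and let $\nu\in N(\theta)$. By (10),
$$\beta\le\eta+\nu\cdot(p-\theta)+\frac{|p-\theta|^2}{2\varrho}.$$
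Using $|\xi-\theta|\le2\lambda^2$, $|p-\xi|\le C_1\lambda$, and (18), we obtain
$$\lambda\,s\cdot g=\nu\cdot(p-\xi)-(s+\nu)\cdot(p-\xi)\ge\beta-C_2\lambda^2,$$
with $C_2$ independent of $C_0$. Fix $C_0=C_2+1$. Since $\operatorname{tr}\Sigma=n/Q\le1$, we have $Q\ge1$, and so
$$q\cdot g\ge\lambda\qquad\text{whenever }b>0. \tag{20}$$

With $C_0$ fixed, $|p_0-\xi|=O(\lambda^2)$. Hence $J(p_0)-J(p)=\lambda\nabla J(x)\cdot g+O(\lambda^2)$, and (19) gives
$$\nabla J(x)\cdot g\ge\tfrac12|g|^2-O(\lambda).$$
Insert this and (20) into (14). The terms containing $b$ contribute at most $-\varepsilon b(\lambda-C_1a^2)\le0$ to $g\cdot\xi'$. Since $\varepsilon a\omega=k$, we conclude that
$$\frac d{dt}W(\xi)\le-k\Big(\tfrac12|g|^2-O(\lambda)\Big). \tag{21}$$
The bound on $g$ also gives $|W(\xi)-J(\theta)|=O(\lambda)$.

*c) Descent away from the KKT set.* Fix $\zeta'\in(0,\zeta]$. By (17) and (G), the compact set $\{z\in\overline{\mathcal S}:\operatorname{dist}(z,\mathcal E)\ge\zeta'/2\}$ has a finite open cover with the following properties. On each member, some unit vector $u$ satisfies $\nabla J\cdot u\le-c$, with a common $c>0$. On its intersection with $\mathcal S$, either $Dd(\cdot\,;u)>0$, or $d$ is bounded below by a positive constant, which exceeds $\beta$ for small $\lambda$.

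If $\operatorname{dist}(\theta,\mathcal E)\ge\zeta'$, then $p$ lies in one of these sets, because $|p-\theta|=O(\lambda)$. In either case $d(p+tu)\ge\beta$ for small $t>0$. The minimality of $p$ gives $(\nabla J(p)-g)\cdot u\ge0$, and hence $|g|\ge c$.

Integrate (21) and use the boundedness of $W(\xi)$. The upper limit of the fraction of time with $\operatorname{dist}(\theta,\mathcal E)\ge\zeta'$ is then $O(\lambda)/c^2$, which is at most $\zeta$ for small $\lambda$.

Finally, suppose that every KKT point attains $J_{\min}=\min_{\overline{\mathcal S}}J$. Choose $\zeta'$ so that $J\le J_{\min}+\zeta/2$ within distance $\zeta'$ of $\mathcal E$. For small $\lambda$, the inequality $W(\xi)>J_{\min}+3\zeta/4$ implies $\operatorname{dist}(\theta,\mathcal E)\ge\zeta'$, and therefore $\frac d{dt}W(\xi)\le-kc^2/4$. So after a finite time $W(\xi)\le J_{\min}+3\zeta/4$ holds permanently, and then $J(\theta)\le J_{\min}+\zeta$. This proves Theorem 4. ∎

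## VI. Analytical Examples

### A. 1D Case Comparison

Consider the scalar example used in [1], with $J=\theta^2$, $h=-\theta-1$, and $s=\sin\tau$. Write $D=-x-1$. For $D>a$,
$$\frac1{2\pi}\int_0^{2\pi}\sin\tau\,\log(D+a\sin\tau)\,d\tau=\frac a{D+\sqrt{D^2-a^2}}.$$
The average system is therefore
$$\dot D=-2k\Big(1+D-\frac\mu{D+\sqrt{D^2-a^2}}\Big).$$
The averaged barrier force is bounded, because the logarithm is integrable. If $\mu<a(1+a)$, every averaged trajectory reaches $D=a$ in finite time, and its loop then touches the boundary.

For the actual system, Theorem 1 applies with $R=1$, $Q=2$, $T=2\pi$, $\gamma=1/2$, and arbitrary $\ell$. For all $a,\mu>0$, every solution starting with $D>a$ is strictly safe once $\omega\ge160\pi kM_{a/8}/a^2$.

### B. Multivariable Sinusoidal Dithers

*1) Equal amplitudes.* Let $r_i=1$. Then $q=2s$ and $R\le\sqrt n$. The function $\nu\cdot s$ is odd and has mean square $1/2$, so its minimum is at most $-1/\sqrt2$. Hence (3) holds with $\gamma=(8n)^{-1/2}$.

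If $\partial\mathcal S$ is also $C^2$ with reach $\varrho$, then $\|\nabla^2d\|\le1/(\varrho-|d|)$ where $|d|<\varrho$, and we may take $\ell(\gamma/4)=\gamma\varrho/5$. The conditions (5) then follow from
$$a\le\frac\varrho{43n},\qquad\omega\ge\frac{160\,nT\,kM_\eta}{a^2}.$$

*2) Unequal amplitudes with $\chi<0$.* Let $n=2$ and $(\omega_1',\omega_2')=(3,4)$, the ratio simulated in [1]. The loop is symmetric in both axes. At a minimizer of $\nu\cdot s$, both products $\nu_is_i$ are therefore nonpositive, and at least one is negative. Thus $\chi<0$ for all $r_1,r_2>0$.

*3) Unequal amplitudes with $\chi>0$.* The dither $s=(\sin\tau,\tfrac14\sin3\tau)$ is admissible in [1], and has $q=(2\sin\tau,8\sin3\tau)$. The function $(9,4)\cdot s=12\sin\tau-4\sin^3\tau$ is minimized where $\sin\tau=-1$. There $(9,4)\cdot q=14>0$, so Theorem 3(b) applies.

## VII. Conclusion

For LBF-based ESC with a regular constraint, the sign of $\chi$ decides whether the dither must shrink with the barrier weight. If $\chi<0$, geometry alone determines a safe amplitude. If $\chi>0$, there are quadratic problems whose amplitude threshold has order $\mu$. Round dithers extend safety to corners and noncritical amplitudes of any size. At small amplitudes they also give practical convergence with active constraints.

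Several limitations remain. We do not settle the case $\chi=0$, and the convergence theorem covers only round dithers. All results concern static maps without delay. The guaranteed clearance is positive, but can be exponentially small in $\omega/\mu$. A prescribed margin $h>h_0$ is obtained by applying the theorems to $h-h_0$, provided the smaller set satisfies their assumptions.

## Appendix: Proof of Lemma 2

We apply the near-identity substitution of classical averaging [17, Sec. 10.4] to part of the vector field. Define
$$F(\tau,x)=(J(x)+\psi(x))\,q(\tau)+a\big(q(\tau)s(\tau)^\top-I\big)\nabla J(x).$$
The mean of $q$ is zero and the mean of $qs^\top$ is $I$, so $F$ has zero mean in $\tau$. Hence $\Phi(\tau,x)=\int_0^\tau F(\sigma,x)\,d\sigma$ is bounded and Lipschitz in $x\in U$, uniformly in $\tau$.

Put $\xi=x+\varepsilon\Phi(\tau,x)$. Then $|\xi-x|\le C_*\varepsilon$, and almost everywhere
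$$|\xi'-x'-\varepsilon F(\tau,x)|\le\varepsilon\operatorname{Lip}_x(\Phi)\,|x'|\le C_*\varepsilon^2(1+b),$$
because $|x'|\le\varepsilon Q|y|$ and $y-b$ is bounded.

By Taylor's theorem, $J(\theta)=J(x)+a\,s\cdot\nabla J(x)+e_1$ with $|e_1|\le\frac12C_Ja^2R^2$. Therefore
$$x'+\varepsilon F(\tau,x)=-\varepsilon\big(a\nabla J(x)+bq+(e+e_1)q\big).$$
The last two displays give (14). ∎
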